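# Identification, Information and Affine Invariance in Binary Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chamberlain showed that the logistic distribution is exceptional in the two-period binary choice model with fixed effects: with bounded regressors and a time effect, no other error distribution gives identification throughout the parameter space, or positive information. It has been open which distributions take its place in longer panels. We answer this for analytic error distributions and continuous regressors. The slope is point identified from some finite number of periods if and only if the distribution function satisfies an algebraic differential equation that one of its rescalings violates. In particular, the fixed effects probit is point identified exactly when there are at least six periods. The information is positive for some number of periods if and only if the distribution function is a rational function along a one-parameter subgroup of a commutative algebraic group. The probit therefore has zero information in panels of every length.

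**Keywords.** panel data, fixed effects, identification, semiparametric information, affine invariance

**MSC codes.** 62P20, 39B32, 14L10, 12H05

## 1. Introduction

Binary outcomes observed on many units over a few periods are commonly described by the model
$$
Y_t=\mathbf 1\{X_t^\top\beta+\alpha\ge\varepsilon_t\},\qquad t=1,\dots,T. \tag{1.1}
$$
The errors $\varepsilon_t$ are independent of each other and of $(X,\alpha)$. They have a known distribution function $F$, called the *link*. The law of the *fixed effect* $\alpha$ given the regressors $X$ is unknown. Two questions arise about the slope $\beta$. Is it *identified*, that is, determined by the law of $(Y,X)$? Is its semiparametric *information* positive, as regular estimation at the parametric rate requires?

For the logistic link, conditioning on $\sum_tY_t$ removes $\alpha$ and both answers are positive [1, 16]. For general links, a sign comparison due to Manski [14] recovers the direction of $\beta$ but not its length; see Zhu [20] for bounded regressors. Chamberlain [4] considered $T=2$ with a time effect. He proved that, unless $F$ is logistic, the information vanishes, and that with bounded regressors identification fails on an open set of parameters.

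Longer panels behave differently. Johnson [12] and Davezies, D'Haultfœuille and Mugnier [6] found moment conditions free of $\alpha$ when $T\ge3$ and $F/(1-F)$ is a sum of exponentials. Such conditions are the object of Bonhomme's functional differencing [2]. Honoré and Weidner [11] obtain them for many logit-type models by counting monomials in $e^\alpha$. The paper [6] derives identification results from its conditions and leaves open whether any other link permits point identification. To our knowledge, neither of Chamberlain's two characterisations has been extended beyond two periods.

Our approach comes from the work of Cheng, Li, Lin and Shen [5] on interpolation by deep residual networks. They observe that if a span condition fails, the activation function obeys an identity $\sum_kc_kf(Ax_k-b)=0$. They then use the two parts of the affine group in turn. The shifts $b$ confine the Fourier transform of $f$ to a thin set, and the dilations $A$ reduce that set to the origin. Only polynomials survive.

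In (1.1), the fixed effect is the shift and the unknown length of $\beta$ is the dilation. When the span condition holds, the fixed effect can imitate a change of slope. When it fails, we obtain an identity among translates of $F$. This identity is multi-affine rather than linear, so the Fourier transform must be replaced, but the scheme of [5] carries over. Shifts force $F$ to come from an algebraic group. Shifts and dilations together force $F$ to be rational, which no distribution function is.

Our first result (Theorem 2.5) says that identification fails for every $T$ exactly when the differential equations of $F$ are affine invariant. For the probit link we find the exact number of periods required (Theorem 2.6). Our second result (Theorem 2.9) characterises the links with positive information, which form a strictly smaller class. Proposition 2.11 shows that this smaller class also governs the model with time effects.

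## 2. Formulation and Results

We first describe the model and the two properties, and then state the results.

### 2.1. The model and its identities

Let $X$ be the $T\times d$ matrix with rows $X_t^\top$, and let $\pi_x$ be the law of $\alpha$ given $X=x$. The following is assumed throughout.

**Assumption 2.1.**

1. $F$ extends to a bounded holomorphic function on a strip $|\operatorname{Im}z|<\rho$.
2. The law of $X$ is equivalent to Lebesgue measure on $\mathcal X^T$, for a non-empty bounded open set $\mathcal X\subset\mathbb R^d$.
3. There are $\kappa>0$ and a compact interval $J$ of positive length with $\pi_x\ge\kappa\,\mathrm{Leb}|_J$ for all $x$.

Part 1 holds for the logistic, normal, Gumbel and Student distributions, and for their finite location-scale mixtures. It makes $F$ strictly increasing, with every derivative bounded on $\mathbb R$. Part 3 concerns only the true kernel $\pi$. Competing kernels are arbitrary.

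Let $\mathcal P_T$ be the space of real polynomials in $T$ variables of degree at most one in each variable. It has dimension $2^T$ and represents every function on $\{0,1\}^T$. For $Q\in\mathcal P_T$ and $a\in\mathbb R^T$, put
$$
Q_a(\alpha)=Q\big(F(\alpha+a_1),\dots,F(\alpha+a_T)\big),\qquad \mathcal M_a=\{Q\in\mathcal P_T: Q_a\equiv0\}.
$$
Then $\mathbb E[Q(Y)\mid X=x,\alpha]=Q_{x\beta}(\alpha)$. Thus $\mathcal M_{x\beta}$ consists of the moment conditions that hold whatever the fixed effect is.

### 2.2. The identification property and the information property

Two pairs $(\beta,\pi)$ and $(\beta',\pi')$ are *equivalent* if they give the same law of $(Y,X)$. The *identified set* consists of all $\beta'$ for which some $(\beta',\pi')$ is equivalent to the true pair.

**Definition 2.2.** The link $F$ has the *identification property* with $T$ periods if the identified set is $\{\beta\}$ for every $\beta$, and for every law of $X$ and kernel $\pi$ satisfying Assumption 2.1.

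For $h\in\mathbb R^d$, consider the submodels $s\mapsto(\beta+sh,(1+s\eta)\pi)$, where $\eta(x,\alpha)$ is bounded and measurable and $\int\eta(x,\cdot)\,d\pi_x=0$. The *information* $I(h)$ is the infimum over $\eta$ of their Fisher informations at $s=0$. If $I(h)=0$ for some $h\neq0$, no regular estimator of $\beta$ converges at the parametric rate [3].

**Definition 2.3.** The link $F$ has the *information property* with $T$ periods if $I(h)>0$ for all $h\ne0$ and $\beta\ne0$, whenever Assumption 2.1 holds.

For a real polynomial $P(z_0,\dots,z_n)$, write $P[F]=P(F,F',\dots,F^{(n)})$. Let $\mathcal E_F$ be the set of all such polynomials, with $n$ arbitrary, for which $P[F]\equiv0$.

**Definition 2.4.** The set $\mathcal E_F$ is *affine invariant* if each of its equations is also satisfied by $F(c\,\cdot+b)$ for all $c>0$ and $b\in\mathbb R$. This includes the case $\mathcal E_F=\{0\}$.

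### 2.3. Main results

#### 2.3.1. Characterisation of identification

**Theorem 2.5.** *A link $F$ has the identification property for some $T$ if and only if $\mathcal E_F$ is not affine invariant.*

*If $\mathcal E_F$ is affine invariant, then for every $T$, every law of $X$, every $\pi$ and all sufficiently small $\beta$, the identified set contains $c\beta$ for all $c$ near $1$.*

The normal distribution function $\Phi$ satisfies
$$
(\Phi'')^2-\Phi'\Phi'''=(\Phi')^2, \tag{2.1}
$$
and its rescalings do not. So the probit is identified in sufficiently long panels. The threshold can be determined.

**Theorem 2.6.** *The probit link has the identification property if and only if $T\ge6$. For $T\le5$, no $\beta\ne0$ is identified.*

For one regressor the proof gives a formula. Let $Y_{[S]}$ be the divided difference of the values $Y_t$ at the nodes $x_t$, $t\in S$. If $\beta\neq0$, then as $\max_{s,t}|x_s-x_t|\to0$ through distinct nodes,
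$$
\frac{\mathbb E\big[4Y_{[123]}Y_{[456]}-6Y_{[12]}Y_{[3456]}\mid X=x\big]}{\mathbb E\big[Y_{[12]}Y_{[34]}\mid X=x\big]}\longrightarrow\beta^2 .
$$
Using units whose regressors barely move is a known device [8, 10], as is identification from sets of vanishing probability [13]. Here we use these units to test a non-linear differential equation.

**Example 2.7.** The Gumbel link $\exp(-e^{-x})$ satisfies $FF''-(F')^2+FF'=0$. For the Student link with $\nu$ degrees of freedom, the functions $r=-2F''/((\nu+1)F')$ and $s=r'+r^2$ satisfy $r^2-2s+\nu s^2=0$. Neither equation survives rescaling, so both links are identified for large $T$.

Next let $F'=(F(1-F))^p$ and $F(0)=1/2$, with $p\ge1$. The log-odds $L$ solve $L'=(2\cosh(L/2))^{2-2p}$. The right side is bounded and holomorphic for $|\operatorname{Im}L|<\pi/2$, so Assumption 2.1(1) holds.

If $p=l/m$ is rational, the equation $(F')^m=(F(1-F))^l$ gives identification. If $p$ is irrational, then $F'$ is transcendental over $\mathbb R(F)$, while $F^{(j)}=r_j(F)(F')^j$ for rational functions $r_j$. Every equation of $F$ then holds separately in each power of $F'$, so $\mathcal E_F$ is affine invariant. This link is therefore identified for some $T$ exactly when $p$ is rational.

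#### 2.3.2. The gap between identification and information

**Definition 2.8.** A link is *quasi-abelian* if $F=R\circ\gamma$, where $G$ is a connected commutative complex algebraic group, $\gamma:\mathbb C\to G$ is a holomorphic homomorphism with Zariski dense image, and $R$ is a rational function on $G$.

Linear groups give the rational functions of $x,e^{\lambda_1x},\dots,e^{\lambda_nx}$. These include the links of [6, 12] and all finite mixtures of logistic distributions. Other groups contribute, for instance, elliptic functions.

**Theorem 2.9.** *The following are equivalent.*

- (a) *For some $T$, $\mathcal M_a\ne\{0\}$ for all $a$ in a set of positive measure.*
- (b) *$F$ is quasi-abelian.*
- (c) *$F$ has the information property for some $T$.*

*If they hold, $F$ also has the identification property for some $T$. If they fail, $I(h)=0$ for all $T$, all $h$ and all $\beta\ne0$, whenever Assumption 2.1 holds.*

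**Example 2.10.** For a quasi-abelian link, the field $\mathbb C(G)\circ\gamma$ has finite transcendence degree and is closed under translation and differentiation. For the probit it would contain $e^{\lambda x}$ for every real $\lambda$. For the Gumbel link it would contain $\exp(-\lambda e^{-x})$ for every $\lambda>0$. Both families have infinite transcendence degree.

A Student link is not even meromorphic on $\mathbb C$. At $i\sqrt\nu$, its density has either a branch point or a pole with non-zero residue. Hence all three links are identified for large $T$, yet have zero information for every $T$.

Finally, we add time effects as in [4]. The index vector becomes $X\beta+\tau$ with $\tau_1=0$, and the parameter is $\theta=(\beta,\tau)$. We measure the distance between kernels by $\sup_x\|\pi_x-\pi'_x\|_{TV}$.

**Proposition 2.11.** *Consider the model with time effects.*

1. *If $F$ is not quasi-abelian, then for every $T$ and every law of $X$ there is a non-empty open set of parameters $\theta$ that are interior points of their identified sets, for every $\pi$.*
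2. *If $F$ is quasi-abelian, there is $T$ such that every $\theta$ with $\beta\neq0$ is an isolated point of its identified set, for an open dense set of kernels $\pi$.*

In summary, Chamberlain's impossibility theorems hold in panels of every length for all links outside the quasi-abelian class. Without time effects, identification extends to a much larger class. We do not determine the least $T$ for a general link. The positive half of Proposition 2.11, unlike Theorem 2.5, is only local and generic.

## 3. Proof of Main Results

### 3.1. Preliminaries

We use three classical results. Let $\mathcal O$ be the Noetherian ring of holomorphic germs at $0\in\mathbb C^T$, and let $\mathfrak m$ be its maximal ideal.

**Theorem 3.1** (Cartan; see [9, Ch. II, §D]). *Let $g_1,\dots,g_l\in\mathcal O^N$, and let $U$ be a neighbourhood of $0$. There are a neighbourhood $U'$ of $0$ and a constant $C$ with the following property. Every bounded holomorphic $g:U\to\mathbb C^N$ whose germ lies in $\sum_i\mathcal Og_i$ can be written on $U'$ as $\sum_ih_ig_i$, with $\sup_{U'}|h_i|\le C\sup_U|g|$.*

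**Theorem 3.2** (Weil [19]). *Let $V$ be an irreducible complex variety with an associative rational map $m:V\times V\dashrightarrow V$. Suppose that $(p,q)\mapsto(p,m(p,q))$ and $(p,q)\mapsto(m(p,q),q)$ are birational. Then $V$ is birational to a connected algebraic group whose product corresponds to $m$.*

**Theorem 3.3** (Liouville, Ostrowski). *Let $\phi=\Phi'$, and let $b_1,\dots,b_m$ be distinct reals. The functions $\Phi(\alpha+b_i)$ are algebraically independent over $\mathbb C(\alpha,\phi(\alpha+b_1),\dots,\phi(\alpha+b_m))$.*

Indeed, by [15], a dependence would place a non-trivial constant linear combination of these antiderivatives in that field. By Liouville's theorem on integrals of sums of exponentials [18, Ch. III], no such combination is elementary.

Next, put
$$
v(a,\alpha)=\Big(\prod_{t\in S}F(\alpha+a_t)\Big)_{S\subseteq\{1,\dots,T\}} .
$$
If $q$ is the coefficient vector of $Q$, then $Q_a=q\cdot v(a,\cdot)$. So $\mathcal M_a=\{0\}$ is the *span condition* that the vectors $v(a,\alpha)$, $\alpha\in\mathbb R$, span $\mathbb R^{2^T}$.

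Let $m_0$ be the largest dimension of this span, and let $\Omega\subseteq\mathbb R^T$ be the set where it is attained. The minors of the matrices $[v(a,\alpha_i)]_i$ are analytic in $a$. Hence $\Omega$ is open with null complement, and $\mathcal M_a$ is an analytic vector bundle over $\Omega$. Moreover, either $\mathcal M_a=\{0\}$ on $\Omega$, or the span condition fails for every $a$. In the second case it also fails, over $\mathbb C$, for complex $a$ with $|\operatorname{Im}a_t|<\rho$.

The next lemma is a quantitative form of the convexity argument in [4].

**Lemma 3.4.** *Let $a(x)$ and $a'(x)$ be measurable, and let $\kappa'<\kappa$. Suppose that for almost every $x$ and all $Q\in\mathcal P_T$,*
$$
\|Q_{a(x)}-Q_{a'(x)}\|_\infty\le\kappa'\|Q_{a'(x)}\|_{L^1(J)} .
$$
*Then some kernel $\pi'$ satisfies $\int Q_{a(x)}\,d\pi_x=\int Q_{a'(x)}\,d\pi'_x$ for almost every $x$ and all $Q$.*

*Proof.* Fix $x$ and put $\ell(Q)=\int Q_a\,d\pi_x$. If $Q_{a'}\equiv0$, then $\ell(Q)=0$. If $Q_{a'}\ge0$ and $Q_{a'}\not\equiv0$, then
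$$
\ell(Q)\ge(\kappa-\kappa')\|Q_{a'}\|_{L^1(J)}>0 .
$$
Since $\ell(1)=1$, no hyperplane properly separates $\ell$ from the convex hull of the functionals $Q\mapsto Q_{a'}(\alpha)$. Hence $\ell$ is a convex combination of at most $2^T$ of them. By the Jankov–von Neumann selection theorem, the atoms and weights can be chosen measurably in $x$ outside a null set. ∎

**Lemma 3.5.** *Let $K$ be a field of meromorphic functions on $\mathbb C$, and let $(\psi_\theta)$ be a family of vectors in $K^N$. Suppose that for uncountably many $s$, the values $\psi_\theta(s)$ that are finite lie in a hyperplane depending only on $s$. Then some non-zero $k\in K^N$ satisfies $k\cdot\psi_\theta=0$ for all $\theta$.*

*Proof.* The determinant of any $N$ of the vectors is meromorphic and has uncountably many zeros, so it vanishes. The family therefore does not span $K^N$. ∎

### 3.2. Proof of Theorem 2.5

Give $z_j$ weight $j$, and put $P^c(z)=P(z_0,cz_1,\dots,c^nz_n)$. Then $\mathcal E_F$ is affine invariant exactly when it is preserved by every map $P\mapsto P^c$. By inverting a Vandermonde matrix, this holds exactly when $\mathcal E_F$ contains the weighted homogeneous components of its elements.

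The proof has three steps.

1. A sign comparison reduces the problem to the length of $\beta$.
2. An equation that is not affine invariant detects this length.
3. If there is no such equation, a change of length is absorbed by the fixed effect.

*Proof of Theorem 2.5.* **Step 1.** Let $(\beta',\pi')$ be equivalent to $(\beta,\pi)$. As in [14], $\mathbb E[Y_1-Y_2\mid X=x]$ has the sign of $(x_1-x_2)^\top\beta$. For almost every $x$, it also has the sign of $(x_1-x_2)^\top\beta'$. The differences $x_1-x_2$ fill a neighbourhood of $0$, so $\beta'=c\beta$ for some $c>0$. We may assume $\beta\ne0$.

**Step 2.** Suppose that $\mathcal E_F$ is not affine invariant. Choose $n$ such that the ideal $\mathcal E=\mathcal E_F\cap\mathbb R[z_0,\dots,z_n]$ is not weighted homogeneous. Let $P_1,\dots,P_l$ generate it, and let $P=\sum_iP_i^2$, of degree $m$.

For $\lambda>0$ with $\lambda\ne1$, the non-negative function $P^\lambda[F]$ is not identically zero. Otherwise every $P_i^\lambda$ would lie in $\mathcal E$. Then $R^{\lambda^j}\in\mathcal E$ for all $R\in\mathcal E$ and $j\ge0$, and the Vandermonde argument would make $\mathcal E$ homogeneous.

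Let $T\ge m(n+1)$. Consider $x$ such that $a=x\beta$ has distinct entries, all within $\epsilon$ of each other. These $x$ have positive probability for every $\epsilon>0$. Given a polynomial $R(z_0,\dots,z_n)$ of degree at most $m$, define a statistic $\widehat R$ as follows. In each monomial, replace every factor $z_j$ by $j!$ times a divided difference of $Y$ at $j+1$ of the nodes $a_t$. Use disjoint sets of periods for different factors of the same monomial.

Under the slope $c\beta$, conditional independence and the mean value theorem for divided differences give
$$
\mathbb E[\widehat R\mid X=x,\alpha]=R^c[F](\alpha+ca_1)+O(\epsilon), \tag{3.1}
$$
uniformly in $\alpha$ and $x$.

Suppose $c\ne1$, and take $R=P^{1/c}$. Under $(\beta',\pi')$, the mean of $\widehat R$ given $x$ is $O(\epsilon)$, because $R^c=P$. Under $(\beta,\pi)$, it is at least
$$
\kappa\int_JR[F](\alpha+a_1)\,d\alpha-O(\epsilon).
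$$
The integral is positive by analyticity and continuous in $a_1$. It is therefore bounded away from zero on the bounded range of $a_1$. For small $\epsilon$ this is a contradiction, so $c=1$.

**Step 3.** Suppose that $\mathcal E_F$ is affine invariant. Take $r$ and $C$ from Lemma 3.6 below. If $\beta$ is small, then $|x\beta|\le r$ on $\mathcal X^T$. For $c\in[1/2,2]$ with $C|c-1|<\kappa$, Lemma 3.4 applies with $a(x)=x\beta$ and $a'(x)=cx\beta$. Thus $c\beta$ lies in the identified set. ∎

The estimate needed in Step 3 must be uniform as entries of $a$ collide, where the span condition degenerates. We obtain it by a Noetherian argument in the style of Bautin; compare [7].

**Lemma 3.6.** *Suppose that $\mathcal E_F$ is affine invariant. For each $T$ and $J$ there are $r,C>0$ such that*
$$
\|Q_a-Q_{ca}\|_\infty\le C|c-1|\,\|Q_{ca}\|_{L^1(J)} \tag{3.2}
$$
*for all $Q\in\mathcal P_T$, $|a|\le r$ and $c\in[1/2,2]$.*

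*Proof.* Expand $v(a,\alpha)=\sum_kv_k(a,\alpha)$, where $v_k$ is homogeneous of degree $k$ in $a$. Put $w_k=q\cdot v_k(a,\cdot)$, so that $Q_{ca}=\sum_kc^kw_k$.

The function $w_k$ lies in the finite-dimensional space $V_k$ spanned by the products $F^{(j_1)}\cdots F^{(j_e)}$ with $0\le e\le T$ and $\sum_ij_i=k$. By affine invariance, the sum of the spaces $V_k$ is direct.

Let $\mathcal N\subseteq\mathcal O^{2^T}$ be the module generated by all $v_k(\cdot,\alpha)$, with $k\ge0$ and $\alpha\in\mathbb R$. Finitely many of them, say $g_i=v_{k_i}(\cdot,\alpha_i)$, generate it. Put $k_*=\max_ik_i$. Comparing homogeneous parts shows that $v_k(\cdot,\alpha)\in\mathfrak m\mathcal N$ for $k>k_*$.

By Krull's intersection theorem, the germs $\sum_{k>k_*}v_k$ and $\sum_{k>k_*}kv_k$ also lie in $\mathfrak m\mathcal N$. Both are bounded on the polydisc of radius $\rho/2$, uniformly in $\alpha\in\mathbb R$. Put $M=\max_{k\le k_*}\|w_k\|_\infty$. Theorem 3.1, applied to the generators $a_tg_i$, gives for small $a$
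$$
\Big\|\sum_{k>k_*}w_k\Big\|_\infty+\Big\|\sum_{k>k_*}kw_k\Big\|_\infty\le C_1|a|\max_i|q\cdot g_i(a)|\le C_1|a|M .
$$

All norms on $V_0\oplus\dots\oplus V_{k_*}$ are equivalent, so $\|\sum_{k\le k_*}w_k\|_{L^1(J)}\ge c_1M$ with $c_1>0$. Consequently, for some $r>0$ and all $|a|\le2r$,
$$
\|Q_a\|_\infty+\big\|\partial_cQ_{ca}|_{c=1}\big\|_\infty\le C_2\|Q_a\|_{L^1(J)} . \tag{3.3}
$$

Now let $|a|\le r$ and $c\in[1/2,2]$. Applying (3.3) at $ca$ gives $\|\partial_cQ_{ca}\|_\infty\le2C_2|J|\,\|Q_{ca}\|_\infty$. Grönwall's inequality yields $\|Q_a-Q_{ca}\|_\infty\le C_3|c-1|\,\|Q_{ca}\|_\infty$. One more use of (3.3) proves (3.2). ∎

### 3.3. Proof of Theorem 2.6

Let $T\ge6$, and suppose that $c\beta$ lies in the identified set, with $\beta\ne0$ and $c>0$. Use (3.1) with
$$
R=z_2^2-z_1z_3-c^2z_1^2 .
$$
Its three monomials need $3+3$, $2+4$ and $2+2$ periods. By (2.1), $R^c[\Phi]=0$ and $R[\Phi]=(1-c^2)\phi^2$. Since $R[\Phi]$ has constant sign, the argument of Step 2 gives $c=1$.

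For $T\le5$, we prove (3.2) for every $r$ and all $|a|\le r$ with distinct entries. Lemma 3.4 then applies to every $\beta\neq0$. Since $\mathcal P_T\subseteq\mathcal P_5$, it suffices to treat $T=5$.

**Step 1: a basis that survives collisions.** For a function $f$ holomorphic near the nodes, put
$$
\omega_a(z)=\prod_t(z-a_t),\qquad h_k=\frac1{2\pi i}\oint\frac{z^kf(z)}{\omega_a(z)}\,dz ,
$$
where the contour surrounds the nodes. For $L=\{l_1<\dots<l_j\}\subseteq\{0,\dots,T-1\}$, put
$$
H^L=\det[h_{l_i+m-1}]_{1\le i,m\le j},\qquad H^\emptyset=1 .
$$
These depend only on the remainder $\sum_{n<T}u_nz^n$ of $f$ modulo $\omega_a$, and they are polynomials in $(a,u)$. Let $W(a)\subset\mathbb R[u]$ be their span.

If the nodes are distinct, the values $y_t=f(a_t)$ are linear coordinates in place of $u$, and $h_k=\sum_ta_t^ky_t/\omega_a'(a_t)$. The Cauchy–Binet formula gives
$$
H^L=\sum_{|S|=j}\det[a_t^l]_{l\in L,\,t\in S}\ \det[a_t^{m-1}]_{t\in S,\,m\le j}\ \prod_{t\in S}\frac{y_t}{\omega_a'(a_t)} . \tag{3.4}
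$$
Exterior powers of a Vandermonde matrix with distinct nodes are invertible. Hence the $H^L$ form a basis of $\mathcal P_T$.

At $a=0$ we have $h_k=u_{T-1-k}$, with $u_n=0$ for $n<0$. The $H^L$ become the determinants
$$
\det[u_{n_i-m+1}]_{1\le i,m\le j},\qquad T>n_1>\dots>n_j\ge0 . \tag{3.5}
$$
They are homogeneous of degree $j$. At $u_0=1$ they are, up to sign, the Jacobi–Trudi expressions of distinct Schur functions. So they are linearly independent, and the $H^L$ remain independent for $a$ near $0$.

Replacing $(a,f)$ by $(\epsilon a,f(\cdot/\epsilon))$ multiplies each $H^L$ by a power of $\epsilon$. The $H^L$ are therefore independent for every $a$. Thus $W(a)$ has dimension $2^T$ and depends continuously on $a$.

Write $W_n$ for the space $W(0)$ with $n$ periods. (These are the differentially homogeneous polynomials studied in [17].) Suppose that $a$ takes distinct values $b_1,\dots,b_m$ with multiplicities $n_1,\dots,n_m$. Passing to the limit from distinct nodes in $\mathcal P_T=\bigotimes_i\mathcal P_{n_i}$ gives
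$$
W(a)=W_{n_1}\otimes\dots\otimes W_{n_m}, \tag{3.6}
$$
where the $i$-th factor is written in the first $n_i$ Taylor coefficients of $f$ at $b_i$.

**Step 2: the elements free of $u_0$.** The operators
$$
D=\sum_t\partial_{y_t},\qquad E=\sum_t(y_t-y_t^2\partial_{y_t})
$$
preserve $\mathcal P_n$. They lower and raise the degree by one, and $[D,E]=n-2\deg$. In the coordinates $u$ we have $D=\partial/\partial u_0$. The coefficients of $E$ are polynomial in $a$, since they come from $\sum_tf(a_t)$ and the remainder of $f^2$ modulo $\omega_a$.

Letting $a\to0$ makes $W_n$ a finite-dimensional $\mathfrak{sl}_2$-module. A non-zero homogeneous element of $\ker D$ of degree $j$ is a highest weight vector of weight $n-2j$. Hence $j\le n/2$.

By (3.5), the kernel of $D$ in $W_n$ is therefore spanned by $1,u_1,\dots,u_{n-1}$ when $n\le3$. For $n\le5$, it lies in the span of $1,u_1,\dots,u_4$ and
$$
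u_1^2,\quad u_1u_2,\quad u_1u_3-u_2^2,\quad u_1u_4-u_2u_3,\quad u_2u_4-u_3^2 .
$$

Substitute $u_k=\Phi^{(k)}(\alpha)/k!$. Then $u_1,\dots,u_4$ become $\phi$ times polynomials with leading terms $1$, $-\alpha/2$, $\alpha^2/6$, $-\alpha^3/24$. The five quadratic expressions become $\phi^2$ times polynomials with leading terms
$$
1,\quad-\alpha/2,\quad-\alpha^2/12,\quad\alpha^3/24,\quad-\alpha^4/144 .
$$
Together with the constant $1$, these give ten linearly independent functions.

**Step 3: independence at every $a\in\mathbb R^5$.** Let $w_L(a)$ be the function of $\alpha$ obtained from $H^L$ by taking $f=\Phi(\alpha+\cdot)$. Suppose that a non-zero element of $W(a)$ vanishes under this substitution.

By Theorem 3.3, so do its images under the operators $D$ of the factors in (3.6). These operators commute and are nilpotent. Hence some non-zero element of the tensor product of their kernels also vanishes.

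If at most one $n_i$ exceeds $1$, this contradicts Step 2. Otherwise exactly two do, say $n_1\le3$ and $n_2=2$. With $\phi_i=\phi(\cdot+b_i)$, we would get a linear relation among
$$
1,\quad\phi_1,\quad\alpha\phi_1,\quad\phi_2,\quad\phi_1\phi_2,\quad\alpha\phi_1\phi_2 .
$$
These functions have distinct orders of magnitude at $+\infty$, so there is no such relation. Hence the $w_L(a)$ are linearly independent.

**Step 4: the estimate.** By the contour integral, $w_L(a)$ is Lipschitz on $|a|\le2r$ with values in $L^\infty(\mathbb R)$. By Step 3 and compactness,
$$
\Big\|\sum_L\lambda_Lw_L(a)\Big\|_{L^1(J)}\ge c_1|\lambda|\qquad(|a|\le2r)
$$
for some $c_1>0$.

Let $|a|\le r$ have distinct entries, and write $Q=\sum_L\lambda_LH^L$ at $a$. Each expression (3.4) is homogeneous in $a$. So there are integers $d_L$ with
$$
Q_{ca}=\sum_L\lambda_Lc^{d_L}w_L(ca).
$$
For $c\in[1/2,2]$, this gives $\|Q_a-Q_{ca}\|_\infty\le C|c-1||\lambda|$ and $\|Q_{ca}\|_{L^1(J)}\ge c_2|\lambda|$ with $c_2>0$. This proves (3.2). ∎

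### 3.4. Relationship between identification and information

We now carry out the two stages of the scheme of [5] for multi-affine identities.

#### 3.4.1. Identities valid for all shifts

The passage from an addition theorem to an algebraic group goes back to Weierstrass and Painlevé. We give the argument in the form needed here.

**Proposition 3.7.** *Conditions* (a) *and* (b) *of Theorem 2.9 are equivalent.*

*Proof.* Assume (a), with $T$ minimal. Then $T\ge2$, because $F$ is not constant. Choose $b\in\mathbb R^{T-1}$ with $\mathcal M_b=\{0\}$, and put $g_i=F(\cdot+b_i)$.

For $|\operatorname{Im}s|<\rho$, the span condition fails at $(b,s)$. So there are complex multi-affine polynomials $A_s,B_s$, not both zero, with
$$
F(\alpha+s)\,B_s(g(\alpha))=A_s(g(\alpha)). \tag{3.7}
$$
The choice of $b$ forces $B_s\circ g\not\equiv0$.

If $F$ is meromorphic on a horizontal strip about $\mathbb R$, then (3.7) with $s=\pm i\rho/2$ widens that strip by $\rho/2$ on each side. Hence $F$ is meromorphic on $\mathbb C$. By (3.7), the field $K=\mathbb C(g_1,\dots,g_{T-1})$ contains $F$ and is invariant under translations with $|\operatorname{Im}s|<\rho$. It is therefore invariant under all translations.

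Let $K_x$, $K_y$ and $K_{x+y}$ be the copies of $K$ in the indicated variables, inside the meromorphic functions on $\mathbb C^2$. We claim that
$$
K_xK_y=K_xK_{x+y}=K_yK_{x+y}. \tag{3.8}
$$
Let $\varphi\in K$. For uncountably many $y$, the function $\varphi(\cdot+y)$ is a quotient of polynomials in $g$ with one common degree bound. Let $e_1,\dots,e_N$ be a basis of the functions given by such polynomials.

Apply Lemma 3.5 to the vectors $(e_i(x),\,e_i(x)\varphi(x+\cdot))_i\in K^{2N}$, indexed by $x$. We obtain $k_i,k_i'\in K$, not all zero, with
$$
\varphi(x+y)\sum_ik_i'(y)e_i(x)=\sum_ik_i(y)e_i(x).
$$
The $e_i$ are independent, so the sum on the left is not zero. Thus $\varphi(x+y)\in K_xK_y$. The same argument, starting from $\varphi(\cdot-y)$ and using the vectors $(e_i(x+\cdot),\,\varphi(x)e_i(x+\cdot))_i$, gives $\varphi(x)\in K_yK_{x+y}$. Symmetry proves (3.8).

Let $V$ be the Zariski closure of the image of $g$. Then $\mathbb C(V)=K$ and $\mathbb C(V\times V)=K_xK_y$. By (3.8), there is a rational map $m$ with $m(g(x),g(y))=g(x+y)$ that satisfies the birationality conditions of Theorem 3.2. It is associative and commutative by density.

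So $V$ is birational to a commutative algebraic group $G$. The curve $g$ becomes a holomorphic map $\gamma$ into $G$, defined outside a discrete set, with $\gamma(x+y)=\gamma(x)\gamma(y)$. The formula $\gamma(x)=\gamma(x+y)\gamma(y)^{-1}$ extends it to $\mathbb C$. Its image is Zariski dense and $F\in K$, so (b) holds.

Conversely, assume (b). We use a dimension count like that in [11]. Since $R(pq)$ is rational on $G\times G$, there are meromorphic functions $g=(g_1,\dots,g_n)$ and polynomials $A,B$ of some degree $l$ with
$$
F(x+y)=\frac{A(g(x),g(y))}{B(g(x),g(y))}.
$$
For all but countably many real $y$, the denominator is defined and is not identically zero in $x$. Let the entries of $a$ be such values. Multiplication by $\prod_tB(g(\cdot),g(a_t))$ sends the $2^T$ components of $v(a,\cdot)$ into a space of dimension at most $\binom{lT+n}{n}$. This is less than $2^T$ for large $T$, which gives (a). ∎

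#### 3.4.2. Identities valid for all shifts and dilations

The following is the multi-affine counterpart of the main step in [5].

**Proposition 3.8.** *For every $T$ and almost every $a\in\mathbb R^T$, no non-zero $Q\in\mathcal P_T$ satisfies $Q_{\sigma a}\equiv0$ for all $\sigma\in\mathbb R$.*

*Proof.* Suppose otherwise, with $T$ minimal. By analyticity of minors, such a $Q$ exists for every $a$. Taking $\sigma=1$, Proposition 3.7 shows that $F$ is meromorphic on $\mathbb C$.

Choose $b\in\mathbb R^{T-1}$ admitting no such identity. Then the products $e_S(\alpha,\sigma)=\prod_{t\in S}F(\alpha+\sigma b_t)$ are linearly independent on $\mathbb R^2$. There is an identity at $(b,s)$ for every real $s$. Lemma 3.5 therefore gives meromorphic functions $k_S,k'_S$, not all zero, with
$$
F(\alpha+\sigma s)\sum_Sk_S'(s)e_S(\alpha,\sigma)=\sum_Sk_S(s)e_S(\alpha,\sigma). \tag{3.9}
$$
After clearing denominators, we may take them entire. Let $U$ be their finite-dimensional complex span. By Hurwitz's theorem and compactness of the unit sphere of $U$, there is $M$ such that each non-zero element of $U$ has at most $M$ zeros in $|s|\le1$.

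For $(\alpha,\sigma)$ in a dense subset of $\mathbb R^2$, we have $\sigma\ne0$ and the sum on the left of (3.9) is not identically zero in $s$. Fix such a pair and any $w\in\mathbb C$. By (3.9), that sum multiplied by $F(\alpha+\sigma s)-w$ is a non-zero element of $U$. So $F$ takes the value $w$ at most $M$ times in the disc $|z-\alpha|\le|\sigma|$.

Let $\sigma\to\infty$ with $\alpha$ bounded. Then $F$ takes every value at most $M$ times on $\mathbb C$, and Picard's theorem shows that $F$ is rational. This contradicts $F(-\infty)=0$ and $F(+\infty)=1$. ∎

It follows that moment conditions, when they exist, respond to every change of parameter. Write $\partial_eQ_a=\frac d{ds}Q_{a+se}|_{s=0}$, with $Q$ held fixed. If $S$ is a local analytic section of $\mathcal M$ with $S(a)=Q$, then differentiating $S(a)_a\equiv0$ gives
$$
\partial_eQ_a=-\big(dS(a)e\big)_a . \tag{3.10}
$$

**Lemma 3.9.** *Suppose that* (a) *holds with $n$ periods. Let $\beta\ne0$ and $\tau\in\mathbb R^n$. Let $(h,e)\in\mathbb R^d\times\mathbb R^n$, with $h\ne0$ or $e\notin\mathbb R\mathbf 1$. Then every non-empty open subset of $\mathcal X^n$ contains a point $x$ such that $a=x\beta+\tau\in\Omega$ and $\partial_{xh+e}Q_a\not\equiv0$ for some $Q\in\mathcal M_a$.*

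*Proof.* Call an affine vector field $\xi$ on $\mathbb R^n$ *inert* if $\partial_{\xi(a)}Q_a\equiv0$ for all $a\in\Omega$ and $Q\in\mathcal M_a$. This means that
$$
\partial_{\xi(a)}v(a,\alpha)\wedge v(a,\alpha_1)\wedge\dots\wedge v(a,\alpha_{m_0})=0
$$
for all $\alpha,\alpha_1,\dots,\alpha_{m_0}$. The condition is analytic in $a$, so it suffices to check it on a non-empty open set. The inert fields form a linear space that contains $\mathbf 1$ and is invariant under permutations of the periods.

The field $\xi(a)=a$ is not inert. If it were, (3.10) would show that derivatives of sections of $\sigma\mapsto\mathcal M_{\sigma a}$ stay in $\mathcal M_{\sigma a}$. For $a\in\Omega$, this subspace would then be constant near $\sigma=1$. By analyticity, each $Q\in\mathcal M_a$ would satisfy $Q_{\sigma a}\equiv0$ for all $\sigma$, contrary to Proposition 3.8. In particular, the constant fields are not all inert.

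Now suppose that the lemma fails on some open set. If $h$ is not parallel to $\beta$, then $xh+e$ ranges over an open set while $a$ is held fixed. All constant fields are then inert, a contradiction.

If $h=\lambda\beta$, the field $\lambda(a-\tau)+e$ is inert. For $\lambda\ne0$, averaging over permutations shows that $\xi(a)=a$ is inert. For $\lambda=0$, the permutations of $e$ together with $\mathbf 1$ span $\mathbb R^n$, so all constant fields are inert. Both cases are impossible. ∎

#### 3.4.3. Proof of Theorem 2.9

Proposition 3.7 gives the equivalence of (a) and (b).

*Positive information.* Suppose that (a) holds with $n$ periods, and take $T=2n$. Fix $\beta\neq0$ and $h\ne0$. Lemma 3.9 gives $x^0\in\mathcal X^n$, with $a=x^0\beta\in\Omega$, and $Q\in\mathcal M_a$ such that $\partial_{x^0h}Q_a\not\equiv0$. Extend $Q$ to a local section $S$. By (3.10), $\partial_{x^0h}Q_a=Z_a$ for some $Z\in\mathcal P_n$.

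Split the periods into two halves. For $x=(x',x'')$ near $(x^0,x^0)$, put
$$
\Psi^x(y',y'')=S(x'\beta)(y')\,Z(y'') .
$$
Then $\Psi^x\in\mathcal M_{x\beta}$. Hence, in any submodel, the derivative of $\mathbb E[\Psi^x(Y)\mid X=x]$ at $s=0$ does not depend on $\eta$. It equals $\int\partial_{xh}\Psi^x_{x\beta}\,d\pi_x$.

As $x\to(x^0,x^0)$, the integrand tends to $Z_a^2$ uniformly in $\alpha$. On a neighbourhood of $(x^0,x^0)$, the derivative is therefore at least
$$
c_1=\frac\kappa2\int_JZ_a^2>0 .
$$
By the Cauchy–Schwarz inequality, the conditional Fisher information there is at least $c_1^2/\max_y\Psi^x(y)^2$. The neighbourhood has positive probability, so $I(h)>0$. This proves (c).

*Zero information.* Suppose that (a) fails, and let $\beta\ne0$. Then $\mathcal M_{x\beta}=\{0\}$ for almost every $x$. For these $x$, the functions $p_y(\alpha)=\mathbb P(Y=y\mid x,\alpha)$ are linearly independent in $L^2(\pi_x)$, by analyticity and Assumption 2.1(3). Inverting their Gram matrix gives a linear combination $\eta(x,\cdot)$ of them, measurable in $x$, with
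$$
\int p_y\,\eta(x,\cdot)\,d\pi_x=-h^\top\nabla_\beta\,\mathbb P(Y=y\mid x)\qquad\text{for all }y .
$$
Summing over $y$ shows that $\eta(x,\cdot)$ has mean zero.

Keep $\eta$ where $\|\eta(x,\cdot)\|_\infty\le N$, and replace it by zero elsewhere. The score of the resulting submodel vanishes on the first set. On the second set it is bounded independently of $N$, because the probabilities $\mathbb P(Y=y\mid x)$ are bounded below. Letting $N\to\infty$ gives $I(h)=0$. In particular, (c) implies (a).

*Identification.* Suppose that (a) holds and $\mathcal E_F$ is affine invariant. For small $a$ and $Q\in\mathcal M_a$, apply (3.2) with $\sigma a$ in place of $a$ and $c=1/\sigma$. This gives $Q_{\sigma a}\equiv0$ for $\sigma$ near $1$, hence for all $\sigma$. That contradicts Proposition 3.8. So $\mathcal E_F$ is not affine invariant, and Theorem 2.5 applies. ∎

### 3.5. Discussions and Extensions

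#### 3.5.1. Time effects

*Proof of Proposition 2.11.* Write $a(x,\theta)=x\beta+\tau$.

For part 1, we have $\mathcal M_a=\{0\}$ on $\Omega$. Consider the parameters $\theta$ for which $a(\overline{\mathcal X}^T,\theta)\subset\Omega$. They form an open set. It is non-empty, because $\Omega$ is invariant under common shifts and so contains some $\tau$ with $\tau_1=0$.

Fix such a $\theta$, and let $\theta'$ be close to it. Compactness gives, uniformly in $x$,
$$
\|Q_{a(x,\theta')}\|_{L^1(J)}\ge c_1|q|,\qquad\|Q_{a(x,\theta)}-Q_{a(x,\theta')}\|_\infty\le C|\theta-\theta'||q| .
$$
By Lemma 3.4, every $\theta'$ close enough to $\theta$ lies in the identified set.

For part 2, let (a) hold with $T$ periods, and let $p=d+T-1$. On the parameter space $\mathbb R^p$, consider the linear functionals
$$
(h,e)\mapsto\partial_{xh+e}Q_a(\alpha),\qquad a=a(x,\theta)\in\Omega,\quad Q\in\mathcal M_a,\quad\alpha\in\mathbb R .
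$$
By Lemma 3.9, we can choose $p$ independent ones, given by triples $(x^i,Q^i,\alpha_i)$ with distinct $x^i$. Extend each $Q^i$ to a local section $S^i$, and take small disjoint neighbourhoods $O_i$ of the points $x^i$. For $\theta'$ near $\theta$, define
$$
\Gamma_i(\theta')=\mathbb E_{\theta,\pi}\big[S^i(a(X,\theta'))(Y)\mid X\in O_i\big].
$$
Every such $\theta'$ in the identified set is a zero of $\Gamma$. So $\theta$ is isolated whenever the Jacobian $M(\pi)$ of $\Gamma$ at $\theta$ is invertible.

The matrix $M(\pi)$ is affine and continuous in $\pi$. Let $\pi^*_x$ be the point mass at $\alpha_i$ for $x\in O_i$. By (3.10), $M(\pi^*)$ is invertible if the $O_i$ are small. For any $\pi$, the function $\det M((1-s)\pi+s\pi^*)$ is then a non-zero polynomial in $s$. Invertibility therefore holds on an open dense set of kernels. ∎

#### 3.5.2. Links that are not analytic

Assumption 2.1(1) cannot simply be dropped from Theorem 2.9. For the Laplace link, the points $-a_t$ divide the line into at most $T+1$ intervals. On each interval, $Q_a$ is a combination of $T+1$ powers of $e^\alpha$. Since $(T+1)^2<2^T$ for $T\ge6$, moment conditions exist for every $a$, although the link is not meromorphic. We do not classify such piecewise links.

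## References

[1] E. B. Andersen, *Asymptotic properties of conditional maximum-likelihood estimators*, J. Roy. Statist. Soc. Ser. B, 32 (1970), pp. 283–301.

[2] S. Bonhomme, *Functional differencing*, Econometrica, 80 (2012), pp. 1337–1385.

[3] G. Chamberlain, *Asymptotic efficiency in semi-parametric models with censoring*, J. Econometrics, 32 (1986), pp. 189–218.

[4] G. Chamberlain, *Binary response models for panel data: identification and information*, Econometrica, 78 (2010), pp. 159–168.

[5] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Interpolation, approximation and controllability of deep neural networks*, arXiv preprint, September 2023.

[6] L. Davezies, X. D'Haultfœuille, and M. Mugnier, *Fixed-effects binary choice models with three or more periods*, Quant. Econ., 14 (2023), pp. 1105–1132.

[7] J.-P. Françoise and Y. Yomdin, *Bernstein inequalities and applications to analytic geometry and differential equations*, J. Funct. Anal., 146 (1997), pp. 185–205.

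[8] B. S. Graham and J. L. Powell, *Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models*, Econometrica, 80 (2012), pp. 2105–2152.

[9] R. C. Gunning and H. Rossi, *Analytic Functions of Several Complex Variables*, Prentice-Hall, 1965.

[10] S. Hoderlein and H. White, *Nonparametric identification in nonseparable panel data models with generalized fixed effects*, J. Econometrics, 168 (2012), pp. 300–314.

[11] B. E. Honoré and M. Weidner, *Moment conditions for dynamic panel logit models with fixed effects*, arXiv:2005.05942.

[12] E. G. Johnson, *Identification in discrete choice models with fixed effects*, working paper, 2004.

[13] S. Khan and E. Tamer, *Irregular identification, support conditions, and inverse weight estimation*, Econometrica, 78 (2010), pp. 2021–2042.

[14] C. F. Manski, *Semiparametric analysis of random effects linear models from binary panel data*, Econometrica, 55 (1987), pp. 357–362.

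[15] A. Ostrowski, *Sur les relations algébriques entre les intégrales indéfinies*, Acta Math., 78 (1946), pp. 315–318.

[16] G. Rasch, *Probabilistic Models for Some Intelligence and Attainment Tests*, Danish Institute for Educational Research, 1960.

[17] G. M. Reinhart, *The Schmidt–Kolchin conjecture*, J. Symbolic Comput., 28 (1999), pp. 611–630.

[18] J. F. Ritt, *Integration in Finite Terms*, Columbia University Press, 1948.

[19] A. Weil, *On algebraic groups of transformations*, Amer. J. Math., 77 (1955), pp. 355–391.

[20] Y. Zhu, *New possibilities in identification of binary choice models with fixed effects*, arXiv preprint, 2022.
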